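# A Nonmanipulable Test for Experts with Ambiguous Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Sandroni (2006) constructed a test that accepts the true theory with probability one and rejects any randomly generated theory under all data generating processes outside a first category set. That guarantee concerns an expert who knows nothing. An expert who can confine the process to a smaller set may pass their test with certainty.

We construct one test for which their guarantee holds relative to every closed set of processes that is *ambiguous*. Roughly, this means that after any history the set leaves the expectation of every weighted average of sufficiently distant outcomes undetermined by a fixed margin. The test accepts every true theory with probability one, and the tester need not know the set or the margin. The earlier guarantee is the case in which the set contains all processes.

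We also prove a converse. Suppose that ambiguity is required only of averages whose supports lie in a given family of finite sets of periods, closed under subsets. A Borel test with the same guarantee exists if and only if the family contains all finite subsets of some infinite set.

## 1. Introduction

An expert who lacks the knowledge he advertises is seldom ignorant of everything. He may know that certain probabilities are not extreme, or that certain events will occur before some remote date. A tester usually cannot observe such partial knowledge. She would therefore like a test that remains effective when the expert has it.

Consider a process that produces 0 or 1 in each period. At the outset an expert, Bob, hands a theory to a tester, Alice. The theory is a probability measure on sequences of outcomes, and Bob may draw it at random. Alice wants to accept the theory if it is true. She also wants a real prospect of rejecting it if Bob does not know the truth.

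These aims are hard to reconcile. An ignorant expert can pass the calibration test (Foster and Vohra (1998)), and any fixed-horizon test that accepts the truth (Sandroni (2003)). The same holds for any Borel test that accepts the truth and uses only the forecasts made along the realized path (Shmaya (2008)). Dekel and Feinberg (2006) obtained a nonmanipulable test from the continuum hypothesis. Olszewski and Sandroni (2006, Proposition 6; 2009, Theorem 1) removed that hypothesis and strengthened the conclusion. Their *global category test* accepts the truth with probability one. However Bob randomizes, it rejects him almost surely under all processes outside a first category set.

The exceptional set, however, can contain every process that Bob considers possible. If he knows only that the conditional probability of 1 always lies between 0.01 and 0.99, he passes the global category test almost surely by announcing a fair coin. He also passes if he knows upper bounds, however loose, on certain waiting times. We show that this second weakness is serious for any test that has it, because such bounds can leave every distant average of outcomes almost completely undetermined (Proposition 1).

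Our main result, Proposition 2, gives a test that withstands knowledge of this kind. We describe Bob's information by a closed set of processes. It is *ambiguous* if, after any history, it leaves the expectation of each sufficiently distant weighted average undetermined by a fixed margin. The *averaging test* accepts every true theory with probability one. In every ambiguous set, it rejects any random generator of theories under all processes outside a subset that is of first category *in that set*. The same test serves for all these sets, so Bob may tailor his strategy to information that Alice has never seen.

The construction rests on convexity. Every theory predicts that some sequence of ever more distant weighted averages will converge, and Alice checks this prediction. If Bob draws his theory at random, the means of his random averages are again weighted averages. Hence, he can be confident of passing only if he can predict some nonrandom distant averages, which ambiguity prevents.

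We then ask whether ambiguity about fewer averages would be enough. For Borel tests and restrictions on the supports of the averages, Proposition 4 gives a necessary and sufficient condition. The supports may be confined to an infinite set of periods, but all finite subsets of some such set must remain. Ambiguity about equally weighted frequencies alone is not enough (Corollary 3).

Earlier positive results take other routes. Stewart (2011) and Feinberg and Lambert (2015) allow the truth to be rejected for a first category set of processes. Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Sandroni and Shmaya (2014) and Pomatto (2021) design tests for a class of processes that the tester specifies in advance. Our criterion of first category relative to a class is the one used by Sandroni and Shmaya. The closest idea is that of Al-Najjar et al., who require a sharp prediction of future frequencies from theories in a restricted class. Drucker (2013) shows that an ignorant forecaster who randomizes can make a single prediction of this kind. Our test asks for an infinite sequence of predictions and restricts no theory.

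The analytic tools are classical. Convergent averages come from Mazur's lemma, which Mokobodzki also applied one measure at a time in constructing medial limits (Meyer (1973)). The fact that a fixed averaging method diverges on a generic binary sequence is the category form of Steinhaus's theorem (see Connor (1985)). The converse uses the lemma of Pták (1963), together with the minimax approach of Sandroni (2003).

Section 2 sets out the model. Section 3 examines the global category test under partial knowledge. Section 4 presents the averaging test, and Section 5 the converse. Section 6 concludes, and Section 7 contains the proofs.

## 2. Tests and Information

Periods are indexed by $\mathbb N=\{1,2,\dots\}$. Let $\Omega=\{0,1\}^{\mathbb N}$ be the space of *paths*, with the product topology. We write $I_t(s)$ for the outcome of $s$ in period $t$, and $s|n$ for its first $n$ outcomes. The cylinder $C(u)$ consists of the paths that extend the finite history $u$. We call $u$ a *history of* $K\subseteq\Omega$ if $K\cap C(u)\neq\emptyset$.

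A *theory*, or process, is an element of $\Delta(\Omega)$, the compact metrizable space of Borel probability measures on $\Omega$ with the weak* topology. Two processes *agree up to* $n$ if they give the same distribution to $s|n$. A *random generator of theories* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$.

**Definition 1.** *A test is a map $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ whose acceptance sets $A_P=\{s:T(s,P)=1\}$ are Borel. It is a Borel test if it is jointly Borel. It accepts the truth with probability $1-\varepsilon$ if $P(A_P)\ge 1-\varepsilon$ for every theory $P$.*

For a Borel test, the *revelation set* of $\zeta$ is
$$R_\zeta=\{s\in\Omega:\ \zeta\{P:T(s,P)=0\}=1\}.$$
By Fubini's theorem, $Q(R_\zeta)=1$ if and only if $(Q\times\zeta)\{T=1\}=0$.

An *information set* is a nonempty closed set $\Lambda\subseteq\Delta(\Omega)$. Bob knows that the true process lies in $\Lambda$, but he may announce any theory.

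**Definition 2.** *A Borel test exposes Bob on $\Lambda$ if, for every random generator $\zeta$, the set $\{Q\in\Lambda:Q(R_\zeta)<1\}$ is of first category in $\Lambda$.*

By Baire's theorem, the processes under which Bob fails almost surely are then dense in $\Lambda$. Proposition 6 of Olszewski and Sandroni (2006) is this property for $\Lambda=\Delta(\Omega)$.

### 2.1. Ambiguous information

An *average* is a function $w(s)=\sum_t w_tI_t(s)$ whose weights are nonnegative, sum to one and have finite support. It *starts after* $r$ if $w_t=0$ for all $t\le r$.

**Definition 3.** *An information set $\Lambda$ is ambiguous if there is a margin $c\in(0,1]$ such that, for every $Q\in\Lambda$ and $n\geq 0$, some $r$ has the following property. Whenever an average $w_u$ starting after $r$ is assigned to each history $u$ of length $n$, there are $Q^+,Q^-\in\Lambda$ that agree with $Q$ up to $n$ and satisfy*
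$$E^{Q^+}[w_u\mid C(u)]-E^{Q^-}[w_u\mid C(u)]\ge c\quad\text{whenever }Q(C(u))>0.\tag{2.1}$$

The margin may be very small, and $r$ may be very large. So Bob may know the near future exactly, and the distant future quite accurately.

### 2.2. Examples

Fix intervals $[a_t,b_t]\subseteq[0,1]$ with $\inf_t(b_t-a_t)>0$. Let $\Lambda$ consist of the processes whose conditional probability of 1 in period $t$ lies in $[a_t,b_t]$ after every history of positive probability. This set is ambiguous: after period $n$, let $Q^+$ use the probabilities $b_t$ and $Q^-$ the probabilities $a_t$. The same is true of the subset of processes with independent outcomes. Taking $[a_t,b_t]=[0,1]$ gives $\Delta(\Omega)$.

Bob may instead know that the path lies in a nonempty closed set $K$. His information set is then $\Delta(K)=\{Q:Q(K)=1\}$. Say that $K$ *has margin* $c>0$ if, for every history $u$ of $K$, there is $r$ such that every average starting after $r$ takes two values on $K\cap C(u)$ that differ by at least $c$. In that case $\Delta(K)$ is ambiguous, because $Q^+$ and $Q^-$ can place the mass $Q(C(u))$ on the two corresponding paths. We call $K$ *fully ambiguous* if it has margin $c$ for every $c\in(0,1)$.

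## 3. Category Tests and Partial Knowledge

We recall the global category test. Fix a dense sequence of paths $s^1,s^2,\dots$, and let $t(i,k,P)$ be the least $t$ with
$$P\big(C(s^i|t)\setminus\{s^i\}\big)\le 2^{-k-i}.$$
The theory $P$ is rejected on $s$ if $s$ is none of the $s^i$ and, for every $k\in\mathbb N$, $s$ belongs to $\bigcup_iC(s^i|t(i,k,P))$.

For the fair coin, $t(i,k,P)=k+i$. If all conditional probabilities of the true process lie in $[\gamma,1-\gamma]$, where $\gamma>0$, the fair coin is rejected with probability at most $\sum_i(1-\gamma)^{k+i}$ for every $k$. So it is accepted almost surely. The next definition isolates a more general weakness.

**Definition 4.** *A test is passed by bounds if there are Borel functions $\tau_i:\Omega\to\mathbb N$, $i\in\mathbb N$, such that for every $h:\mathbb N\to\mathbb N$ some theory is accepted on all paths $s$ with $\tau_i(s)\le h(i)$ for every $i$.*

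**Proposition 1.** *(i) The global category test is passed by bounds.*

*(ii) Let $K$ be fully ambiguous, and let $\tau_i:\Omega\to\mathbb N$, $i\in\mathbb N$, be Borel. There is a fully ambiguous $K'\subseteq K$ on which each $\tau_i$ is bounded.*

*Consequently, every test that is passed by bounds accepts some theory on all paths of a fully ambiguous set.*

Replacing the waiting times of the global category test with more elaborate statistics therefore does not remove the weakness. Part (ii) can also be applied repeatedly. Bob may consult an informant any finite number of times, each time requesting upper bounds on countably many Borel statistics of his choice. The informant can answer so that the paths consistent with all the answers still contain a fully ambiguous set.

### 3.1. Intuition of Proposition 1

Borel statistics are continuous on a countable intersection of dense open sets. To keep them bounded, it is enough that the path enter each of these open sets by a deadline. With generous deadlines, Nature has many disjoint opportunities to meet each one. Given an average, she uses the opportunities that carry the least weight. She remains free to steer the average in the other periods.

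## 4. The Averaging Test

Enumerate the averages with rational weights. For a theory $P$, let $v_m(P)$ be the infimum of $E^P[w^2]$ over those that start after $m$. These numbers are nondecreasing in $m$, with a limit $v(P)\le1$. Let $m_n(P)$ be the least $m\ge n$ such that
$$v_m(P)>v(P)-8^{-n-1}.$$
Let $w^P_n$ be the first average in the enumeration that starts after $m_n(P)$ and satisfies
$$E^P[(w_n^P)^2]<v(P)+8^{-n-1}.$$

The *averaging test* accepts $P$ on $s$ if and only if
$$|w^P_{n+1}(s)-w^P_n(s)|\le2^{-n}\tag{4.1}$$
for all but finitely many $n$.

**Proposition 2.** *The averaging test is Borel, accepts the truth with probability one, and exposes Bob on every ambiguous information set. Moreover, if $K\subseteq\Omega$ is nonempty and closed and $\Delta(K)$ is ambiguous, then $K\setminus R_\zeta$ is of first category in $K$ for every random generator $\zeta$.*

The cases $\Lambda=\Delta(\Omega)$ and $K=\Omega$ are the guarantees proved by Olszewski and Sandroni (2006, 2009). Section 3 shows that the global category test does not have the stronger property.

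There is also a version that rejects in finite time. Let $T_k$ accept $P$ on $s$ if and only if (4.1) holds for all $n\ge k$. Any violation of (4.1) is visible in a finite history.

**Corollary 1.** *The test $T_k$ accepts the truth with probability $1-2^{1-k}$ and exposes Bob on every ambiguous information set $\Lambda$. For every $\zeta$ and $\eta>0$, the processes in $\Lambda$ under which he is rejected in finite time with probability greater than $1-\eta$ form an open dense subset of $\Lambda$.*

The revelation sets are large in a metric sense as well. Let the distance between two distinct paths be $2^{-n}$, where $n$ is the length of their common initial segment.

**Corollary 2.** *Under the averaging test, $R_\zeta$ has Hausdorff dimension one for every $\zeta$.*

By comparison, the cover $\bigcup_iC(s^i|k+i)$ shows that the global category test rejects the fair coin on a set of dimension zero.

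The margin cannot be allowed to depend freely on the history. Let $P$ toss a coin whose bias is drawn uniformly from $[0,1]$, and take any test with $P(A_P)>0$. Restrict $P$ to a compact subset of $A_P$ of positive measure, and let $K$ be the support of the restriction. For each history $u$ of $K$, two biases $p\ne p'$ give $K\cap C(u)$ positive probability. Conditional on this event, their probabilities of 1 in period $t$ tend to $p$ and $p'$. So all sufficiently distant averages vary by at least $|p-p'|/2$ on $K\cap C(u)$. Yet $P$ is accepted throughout $K$.

### 4.1. Intuition of Proposition 2

The averages $w_n^P$ nearly minimize a second moment. If two consecutive ones were far apart, their midpoint would have a much smaller second moment. So they are close under $P$, and the truth is accepted.

Now let Bob use $\zeta$, and put $\bar w_n=\int w_n^P\,d\zeta(P)$. For every path $s$ and all $m\ge n\ge k$,
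$$|\bar w_m(s)-\bar w_n(s)|\le 2^{1-n}+\zeta\{P:T_k(s,P)=0\}.$$
The weights on the left are not random. Nature can wait until $\bar w_n$ is essentially determined, and then use ambiguity to move a later $\bar w_m$ away from it. This eliminates a fixed fraction of Bob's theories. She then repeats the argument with the theories that survive. The fraction depends only on the margin, so the survival probability can be driven to zero.

## 5. Restricting the Averages

Call a nonempty family $\mathcal S$ of finite sets of periods *hereditary* if it contains every subset of each of its members. Call it *rich* if it contains all finite subsets of some infinite set. An information set is *$\mathcal S$-ambiguous* if Definition 3 holds when only averages with support in $\mathcal S$ are assigned. A smaller family allows Bob more knowledge and so demands more of the test.

**Proposition 3.** *Let $\mathcal S$ be hereditary and not rich. Let $T$ be a Borel test that accepts the truth with probability $1-\varepsilon$, and let $0<\delta<1-\varepsilon$. There are a nonempty closed set $K\subseteq\Omega$ and a random generator $\zeta$ such that:*

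*(a) $\zeta\{P:T(s,P)=1\}\ge1-\varepsilon-\delta$ for every $s\in K$;*

*(b) for every history $u$ of $K$ there is $r$ such that, for every $F\in\mathcal S$ contained in $(r,\infty)$, every pattern of outcomes on $F$ occurs on some path in $K\cap C(u)$.*

For example, fix a nondecreasing function $h$, however fast it grows. The empty set and the sets with $\max F\le h(\min F)$ form a hereditary family that is not rich. So Bob can pass while being unable to exclude any pattern in any sufficiently distant window $[n,h(n)]$.

**Proposition 4.** *Let $\mathcal S$ be hereditary. There is a Borel test that accepts the truth with probability one and exposes Bob on every $\mathcal S$-ambiguous information set if and only if $\mathcal S$ is rich.*

Unequal weights cannot be dispensed with either.

**Corollary 3.** *Let $T$, $\varepsilon$ and $\delta$ be as in Proposition 3. There are a nonempty closed $K$ and a generator $\zeta$ that satisfy (a) and the following condition. For every history $u$ of $K$ and $\eta>0$, there is $r$ such that the frequency of 1 on any nonempty finite set of periods after $r$ is below $\eta$ on some path in $K\cap C(u)$ and above $1-\eta$ on some other.*

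### 5.1. Intuition of Proposition 3

Bob could use a minimax argument if the test depended continuously on his theory. A Borel test can be made to do so on a compact set of theories, provided these theories make prescribed forecasts during certain blocks of periods.

Let those forecasts generate the data, except that Nature may overrule them, in each long phase, on a set of periods in $\mathcal S$. If $\mathcal S$ is not rich, a phase can contain so many blocks that, however Nature randomizes, she rarely disturbs at least one of them. Every process she can induce is then close to a theory in the compact set. The minimax theorem supplies $\zeta$, and an auxiliary game converts its guarantee into one that holds path by path.

## 6. Conclusion

A test can accept every true theory and still discredit experts who know a good deal. It suffices that their information be ambiguous about distant weighted averages, with a uniform margin. The tester does not need to know what that information is. Among Borel tests, ambiguity about the averages supported in a hereditary family suffices exactly when the family is rich.

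The averaging test shares three limitations with its predecessor. It uses the whole theory. Its guarantee is topological and assigns no prior odds to rejection. Finally, rejection can be delayed for any given number of periods, by Proposition 7 of Olszewski and Sandroni (2006).

## 7. Proofs

We use the following standard results. Numbers refer to Kechris (1995).

**(F1)** A Baire measurable map between Polish spaces has a continuous restriction to some countable intersection of dense open sets (8.38).

**(F2)** Every Borel subset of a Polish space is the image of a Polish space under a continuous injection, and the inverse of such an injection is Borel (13.7, 15.2).

**(F3)** A closed subset of a product of two Polish spaces, all of whose vertical sections are nonempty, has a Baire measurable selection (18.1, 21.6).

**(F4)** In an infinite two-player game of perfect information, if one player's winning set is closed, then one of the players has a winning strategy (20.1).

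**(F5)** Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $g:X\times Y\to[0,1]$ is affine in each variable and upper semicontinuous in the first, then $\max_x\inf_y g=\inf_y\max_x g$ (Fan (1953)).

**Proof of Proposition 1.** (i) Let $\tau_i(s)$ be the first period in which $s$ differs from $s^i$, with $\tau_i(s^i)=1$. Given $h$, choose a path $z^i\ne s^i$ that agrees with $s^i$ in the first $h(i)$ periods. Let $P$ select $z^i$ with probability $2^{-i}$. For $t\le h(i)$ we have $P(C(s^i|t)\setminus\{s^i\})\ge2^{-i}$, so $t(i,1,P)>h(i)$. Suppose that $\tau_i(s)\le h(i)$ for all $i$. Then either $s$ is one of the $s^i$, or it lies in none of the cylinders $C(s^i|t(i,1,P))$. In both cases $P$ is accepted.

(ii) By (F1), there are dense relatively open sets $U_k\subseteq K$ such that every $\tau_i$ is continuous on $\bigcap_kU_k$.

We divide time into windows $(d_{k-1},d_k]$, with $d_0=0$. Window $k$ consists of $k$ consecutive blocks, defined recursively. Suppose that a block of window $k$ begins after period $n$. For each history $u$ of $K$ of length $n$, fix a history $e(u)$ of $K$ that extends $u$ and satisfies $K\cap C(e(u))\subseteq U_k$. End the block at a period $m>n$ that exceeds the length of each $e(u)$, and also the number $r$ that the definition of margin $k/(k+1)$ gives for each $e(u)$. Let
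$$K'=\{s\in K:\ K\cap C(s|d_k)\subseteq U_k\text{ for all }k\}.$$
This is a compact subset of $\bigcap_kU_k$, so each $\tau_i$ is bounded on it.

Fix $j$, an average $w$ starting after $d_j$, and a history $u$ of $K$ of length $d_{j-1}$ with $K\cap C(u|d_k)\subseteq U_k$ for all $k<j$. In each window $k\ge j$, select a block of least $w$-weight. The selected blocks have total weight at most $1/j$. All remaining weight lies in the gaps between consecutive selected blocks.

Extend $u$ within $K$ to the start of the first selected block. At the start of each selected block, extend the current history $u'$ to $e(u')$. Then follow, until the next selected block, a path in $K\cap C(e(u'))$ on which the periods with outcome 1 carry at least the fraction $j/(j+1)$ of the weight of the intervening gap. Such a path exists by the choice of $m$, applied to the normalized restriction of $w$ to the gap. If the gap has no weight, any path will do.

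The resulting path lies in $K'\cap C(u)$, and on it
$$w\ge\Big(1-\frac1j\Big)\frac{j}{j+1}=1-\frac{2}{j+1}.$$
Exchanging the roles of 0 and 1 gives a path in $K'\cap C(u)$ with $w\le2/(j+1)$.

The case $j=1$ shows that $K'$ is nonempty. Every history of $K'$ has an extension $u$ as above for all large $j$. Hence $K'$ is fully ambiguous. The last assertion of the proposition follows by taking $K=\Omega$. ∎

The next two lemmas are proved in the slightly greater generality needed for Proposition 4. Fix an infinite $Y\subseteq\mathbb N$, and use only averages supported in $Y$, both in Definition 3 and in the construction of Section 4. Proposition 2 is the case $Y=\mathbb N$. Let
$$D_k=\{(s,P):\text{(4.1) holds for all }n\ge k\}.$$

**Lemma 1.** *The set $D_k$ is Borel. For each $P$, the section $\{s:(s,P)\in D_k\}$ is closed and has $P$-probability at least $1-2^{1-k}$.*

**Proof.** Each map $P\mapsto E^P[w^2]$ is continuous. Hence $v_m$, $v$, $m_n$ and the index of $w_n^P$ are Borel in $P$. The average $w_n^P$ exists because $v_{m_n}(P)\le v(P)$. Thus $D_k$ is Borel, and its sections are closed because averages are continuous.

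What follows is the usual Hilbert space proof of Mazur's lemma (see Beiglböck, Schachermayer and Veliyev (2012)). Suppress $P$. Since $m_{n+1}\ge m_n$, the midpoint $z$ of $w_n$ and $w_{n+1}$ is a rational average starting after $m_n$. Therefore
$$E[(w_{n+1}-w_n)^2]=2E[w_{n+1}^2]+2E[w_n^2]-4E[z^2]<4(v+8^{-n-1})-4(v-8^{-n-1})=8^{-n}.$$
By Chebyshev's inequality, (4.1) fails with probability at most $2^{-n}$. Sum over $n\ge k$. ∎

**Lemma 2.** *Let $\Lambda$ be ambiguous with margin $c$. Fix $\zeta$ and $k$, and let $\varphi(Q)=(Q\times\zeta)(D_k)$. For all $Q\in\Lambda$, $n_0\in\mathbb N$ and $\eta>0$, some $Q'\in\Lambda$ agrees with $Q$ up to $n_0$ and satisfies*
$$\varphi(Q')\le(1-c/4)\,\varphi(Q)+2\eta.$$

**Proof.** Choose $n\ge k$ with $2^{1-n}\le c/8$. Summing (4.1) gives
$$|w_m^P(s)-w_n^P(s)|\le c/8\quad\text{for all }(s,P)\in D_k\text{ and }m\ge n.\tag{7.1}$$

*Step 1: The surviving theories.* Let $D^\ell$ be the set of pairs $(s,P)$ that satisfy those inequalities in the definition of $D_k$ in which both averages are supported in $[1,\ell]$. Membership in $D^\ell$ depends on $s$ only through $s|\ell$, and these Borel sets decrease to $D_k$. Let $Z^\ell$ be the set of theories for which $w_n^P$ is supported in $[1,\ell]$. These sets increase to $\Delta(\Omega)$.

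Fix $\ell\ge n_0$ with $(Q\times\zeta)(D^\ell)\le\varphi(Q)+\eta$ and $\zeta(Z^\ell)\ge1-\eta$. For each history $u$ of length $\ell$, put
$$Z_u=\{P\in Z^\ell:\ C(u)\times\{P\}\subseteq D^\ell\},\qquad \pi_u=Q(C(u))\,\zeta(Z_u).$$
Then
$$\sum_u\pi_u\le\varphi(Q)+\eta.\tag{7.2}$$

*Step 2: Their mean averages.* Take $r$ from Definition 3 for $Q$ and $\ell$, and fix $m\ge\max\{n,r\}$. When $\pi_u>0$, let $\zeta_u$ be $\zeta$ conditional on $Z_u$. The number
$$x_u=\int w_n^P(s)\,d\zeta_u(P)$$
is the same for all $s\in C(u)$. The function $\int w_m^P(s)\,d\zeta_u(P)$ is a possibly infinite convex combination of the $I_t(s)$ with $t\in Y$ and $t>r$. By truncating and normalizing it, we obtain an average $w_u$, supported in $Y$ and starting after $r$, that is uniformly within $c/8$ of it. When $\pi_u=0$, choose any average with these support properties. Let $Q^+$ and $Q^-$ be given by Definition 3.

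*Step 3: The survival probability falls.* For $\pi_u>0$, let $p_u^\pm$ be the probability of $D_k$ under $Q^\pm(\cdot\mid C(u))\times\zeta_u$. Two averages never differ by more than one. So (7.1) and the choice of $w_u$ give
$$\big|E^{Q^\pm}[w_u\mid C(u)]-x_u\big|\le c/4+1-p_u^\pm.$$
Adding the two inequalities and using (2.1), we obtain $c\le c/2+2-p_u^+-p_u^-$. That is, $(p_u^++p_u^-)/2\le1-c/4$.

If $(s,P)\in D_k$, $s\in C(u)$ and $P\in Z^\ell$, then $P\in Z_u$. Since $Q^\pm$ agree with $Q$ up to $\ell$, it follows that
$$\varphi(Q^\pm)\le\eta+\sum_{u:\,\pi_u>0}\pi_up_u^\pm.$$
By (7.2), the mean of $\varphi(Q^+)$ and $\varphi(Q^-)$ is at most $\eta+(1-c/4)(\varphi(Q)+\eta)$. One of the two processes is the required $Q'$. ∎

**Proof of Proposition 2 and Corollary 1.** The test $T_k$ accepts on $D_k$, and the averaging test accepts on $\bigcup_kD_k$. Lemma 1 gives measurability and the claims about accepting the truth.

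Fix $\zeta$ and an ambiguous $\Lambda$. Let $\psi_k(s)=\zeta\{P:(s,P)\in D_k\}$. Since the sections of $D_k$ are closed, Fatou's lemma shows that $\psi_k$ is upper semicontinuous. Hence so is $\varphi_k(Q)=\int\psi_k\,dQ$.

Given $Q\in\Lambda$ and $n_0$, let $\alpha$ be the infimum of $\varphi_k$ over the members of $\Lambda$ that agree with $Q$ up to $n_0$. Applying Lemma 2 to each such member gives $\alpha\le(1-c/4)\alpha$, so $\alpha=0$. Continuous functions on $\Omega$ are uniformly continuous, so any neighborhood of $Q$ contains all these members once $n_0$ is large. Therefore $\{Q\in\Lambda:\varphi_k(Q)<\eta\}$ is open and dense in $\Lambda$ for every $\eta>0$.

Intersect these sets over $k$ and over $\eta=1/j$. Outside a first category subset of $\Lambda$, we obtain $(Q\times\zeta)(\bigcup_kD_k)=0$. Thus the averaging test and each $T_k$ expose Bob on $\Lambda$.

Finally, let $\Lambda=\Delta(K)$. The set $K\setminus R_\zeta$ is the union of the closed sets $K\cap\{\psi_k\ge1/j\}$. Suppose that one of them contained a nonempty set $K\cap C(u)$. Then $Q(R_\zeta)<1$ would hold throughout the nonempty open set $\{Q\in\Delta(K):Q(C(u))>0\}$, contrary to what we have proved. So each of them is nowhere dense in $K$. ∎

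**Proof of Corollary 2.** Fix $b\in(1/2,1)$. Apply Proposition 2 to the processes whose conditional probabilities lie in $[1-b,b]$. One of them, $Q$, has $Q(R_\zeta)=1$. It gives each cylinder of diameter $2^{-n}$ probability at most $b^n=(2^{-n})^d$, where $d=\log_2(1/b)$. Hence the $d$-th powers of the diameters in any countable cover of $R_\zeta$ sum to at least one, and $R_\zeta$ has dimension at least $d$. Let $b$ decrease to $1/2$, and note that $\Omega$ has dimension one. ∎

**Proof of Proposition 3.** Let $X$ be the set of functions from finite histories to the rationals in $(0,1)$, with the product of the discrete topologies. It is a Polish space. Each $f\in X$ defines a theory $P_f$ whose probability of 1 after $u$ is $f(u)$, and $f\mapsto P_f$ is continuous.

A *rule of length $n$* is a function $q$ of the same kind, defined only on histories of length less than $n$. It induces a distribution on $\{0,1\}^n$. The sets $[q]=\{f\in X:f\text{ extends }q\}$ form a base of $X$. Distances between measures are in total variation, $\sup_A|P(A)-Q(A)|$.

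*Step 1: Continuous acceptance sets.* We find dense open sets $O_k\subseteq X$ and, for $f\in G=\bigcap_kO_k$, compact sets $E_f\subseteq A_{P_f}$ such that
$$P_f(E_f)\ge1-\varepsilon-\delta/2\tag{7.3}$$
and $\{(s,f):s\in E_f\}$ is closed in $\Omega\times G$.

By (F2), there are a Polish space $B$ and a continuous bijection $(\alpha,\beta)$ from $B$ onto $\{(s,f):T(s,P_f)=1\}$, with Borel inverse. The restriction of $P_f$ to $A_{P_f}$ pulls back to a finite Borel measure on the Polish space $\beta^{-1}(f)$. This measure is tight. So some nonempty compact $L\subseteq B$ satisfies
$$\beta(L)=\{f\}\quad\text{and}\quad P_f(\alpha(L))\ge1-\varepsilon-\delta/2.$$

Give the nonempty compact subsets of $B$ the Hausdorff topology, which is Polish. Both displayed conditions are closed in $(f,L)$. For the second, note that $P_f(\alpha(L))$ is the infimum over $n$ of the total $P_f$-probability of the length-$n$ cylinders that meet $\alpha(L)$, and that each of these totals is locally constant. By (F3) and (F1), there is a selection $f\mapsto L_f$ that is continuous on a set $G$ of the required form. Put $E_f=\alpha(L_f)$.

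*Step 2: Phases and a compact set of theories.* Let $\eta_k=2^{-k-2}\delta$. We construct consecutive nonempty finite intervals of periods, called phases, and finite sets of rules $\Gamma_k$. The length of each rule in $\Gamma_k$, $k\geq 1$, will be a period in phase $k$. Let $\Gamma_0$ contain only the rule of length zero.

Suppose that the phases before $k$ and the set $\Gamma_{k-1}$ are given. We first define an infinite sequence of consecutive candidate blocks $J_1,J_2,\dots$, beginning with the first unused period. Suppose that the next block begins after period $n$. Choose a finite grid of rationals in $(0,1)$ that comes within $\eta_k/(n+1)$ of every point of $[0,1]$. Call a rule of length $n$ *eligible* if it extends a member of $\Gamma_{k-1}$ and all its additional values lie in the grid. There are finitely many eligible rules.

There are $m>n$ and a function $\kappa$, from the histories of lengths $n,\dots,m-1$ to the rationals in $(0,1)$, such that
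$$[q\cup\kappa]\subseteq O_k\quad\text{for every eligible }q.\tag{7.4}$$
To see this, treat the eligible rules one at a time. Since $O_k$ is open and dense, the current $\kappa$ can be lengthened so that the inclusion holds for the next rule. Lengthening preserves the inclusions already obtained. The block is $J=(n,m]$, and we write $\kappa_J=\kappa$.

We next decide how many blocks to keep, using the argument of Pták's lemma. The family $\mathcal S$ is compact in $2^{\mathbb N}$. Indeed, all finite subsets of a limit point belong to $\mathcal S$. Since $\mathcal S$ is not rich, the limit point is finite, and so it belongs to $\mathcal S$.

The functions $g_i(F)=\mathbf 1\{F\cap J_i\ne\emptyset\}$ are continuous on $\mathcal S$ and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in the Banach space of continuous functions on $\mathcal S$. The weak and norm closures of a convex set coincide. Hence there are weights $\lambda_1,\dots,\lambda_p\ge0$, summing to one, such that
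$$\sum_{i=1}^p\lambda_i\,\mathbf 1\{F\cap J_i\ne\emptyset\}\le\eta_k\quad\text{for every }F\in\mathcal S.\tag{7.5}$$
Let phase $k$ be $J_1\cup\dots\cup J_p$, and discard the other candidates. Let $\Gamma_k$ consist of the rules $q\cup\kappa_J$, where $J$ is a retained block of this phase and $q$ is eligible for $J$.

Now put
$$H=\bigcap_{k\geq 1}\ \bigcup_{q\in\Gamma_k}[q].$$
By (7.4), $H\subseteq G$. The set $H$ is closed. The rules in $\Gamma_k$ have length at least $k$, so each coordinate takes only finitely many values on $H$. Thus $H$ is compact. The functions $\kappa_J$ of all retained blocks together form one element $\mu\in X$.

*Step 3: An auxiliary game.* Nature plays a game of perfect information against a player named Carol. In each period, Nature either dictates the outcome or lets Carol choose it. Within each phase, the set of periods dictated so far must belong to $\mathcal S$. For a pure strategy $\sigma$ of Nature, let $Q_\sigma$ be the distribution of the path when Carol, after the outcomes $u$, chooses 1 with probability $\mu(u)$. Let $\mathcal Q$ be the set of finite mixtures of the $Q_\sigma$.

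We claim that every $Q\in\mathcal Q$ is within $\delta/2$ of $P_f$ for some $f\in H$.

Generate $Q$ by first drawing $\sigma$, and let Carol's choices be made with independent uniform variables, one for each period. Take expectations in (7.5), with $F$ the set of periods dictated in phase $k$. We find a block $J=(n,m]$ of that phase such that the probability of any dictation in $J$ is at most $\eta_k$.

Compare the actual history of length $m$ with a second one. The second copies the first $n$ outcomes, and then lets Carol choose in every period with the same uniform variables. The two coincide unless Nature dictates in $J$. Therefore:

$(*)$ The distribution of $s|m$ under $Q$ is within $\eta_k$ of the distribution obtained by following $Q$ up to $n$ and $\kappa_J$ thereafter.

We construct rules $q_k\in\Gamma_k$, each extending its predecessor, whose distributions are within $2\sum_{j\le k}\eta_j$ of the corresponding marginals of $Q$. Suppose that $q_{k-1}$ is given, and let $J=(n,m]$ be as above.

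First continue $q_{k-1}$ to length $n$ with the conditional probabilities of $Q$, fixed arbitrarily on null histories. This does not increase the distance from the marginal of $Q$. Then round these additional values to the grid. This changes the distribution by at most $n\eta_k/(n+1)$ and yields an eligible rule $q$. Finally put $q_k=q\cup\kappa_J$. By $(*)$, this adds at most $\eta_k$ to the distance.

The union $f$ of the $q_k$ belongs to $H$. Since $2\sum_k\eta_k=\delta/2$, the measures $P_f$ and $Q$ differ by at most $\delta/2$ on every finite union of cylinders. The same bound then holds on every Borel set. This proves the claim.

*Step 4: Bob's generator.* By Step 3 and (7.3), every $Q\in\mathcal Q$ satisfies $Q(E_f)\ge1-\varepsilon-\delta$ for some $f\in H$. For a probability measure $\xi$ on $H$, let
$$g(\xi,Q)=(Q\times\xi)\{(s,f):s\in E_f\}.$$
This function is affine in each variable. By Step 1, it is upper semicontinuous in $\xi$ in the weak* topology. By (F5), some $\xi$ has $g(\xi,Q_\sigma)\ge1-\varepsilon-\delta$ for every $\sigma$.

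Let $\zeta$ be the distribution of $P_f$ under $\xi$, and put
$$\psi(s)=\xi\{f:s\in E_f\},\qquad M=\{s:\psi(s)\ge1-\varepsilon-\delta\}.$$
The function $\psi$ is upper semicontinuous, so $M$ is closed. Since $E_f\subseteq A_{P_f}$, the inequality in (a) holds on $M$.

*Step 5: The set $K$.* For every $\sigma$, we have $\int\psi\,dQ_\sigma\ge1-\varepsilon-\delta$. The paths produced by plays consistent with $\sigma$ form a compact set of $Q_\sigma$-probability one. So one of them lies in $M$. Thus Nature has no strategy that forces the path out of $M$. By (F4), Carol has a pure strategy that forces the path into $M$.

Let $K$ be the set of paths produced by plays consistent with that strategy. Each move has finitely many options, so $K$ is a continuous image of a nonempty compact set of plays. Also $K\subseteq M$, which gives (a).

For (b), let $u$ be a history of $K$. Take a play, consistent with Carol's strategy, whose path extends $u$. Let $r$ be the end of a phase, no smaller than the length of $u$. Given $F\in\mathcal S$ contained in $(r,\infty)$, let Nature follow that play up to $r$. Afterwards let her dictate exactly the periods in $F$, with any desired outcomes. This is legal because $\mathcal S$ is hereditary. Against Carol's strategy, it produces the required path in $K\cap C(u)$. ∎

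**Proof of Proposition 4.** Suppose that $\mathcal S$ contains all finite subsets of an infinite set $Y$. Every $\mathcal S$-ambiguous information set then satisfies Definition 3 for averages supported in $Y$. Lemmas 1 and 2 and the proof of Proposition 2 show that the averaging test built on $Y$ has the required properties.

Suppose that $\mathcal S$ is not rich, and take any Borel test that accepts the truth with probability one. Apply Proposition 3 with $\varepsilon=0$ and $\delta=1/2$. By (b), $\Delta(K)$ is $\mathcal S$-ambiguous with margin one. By (a), $K\cap R_\zeta=\emptyset$. So the test does not expose Bob on $\Delta(K)$. ∎

**Proof of Corollary 3.** Let $\mathcal S$ consist of the empty set and the finite sets $F$ with $|F|\le(\min F)^2$. It is hereditary and not rich. Take $K$ and $\zeta$ from Proposition 3. Given $u$ and $\eta$, take $r>1/\eta$ as in (b).

Let $F\subseteq(r,\infty)$ be finite and nonempty. The set $F'=\{t\in F:t^2\ge|F|\}$ belongs to $\mathcal S$. If $|F|\le r^2$, then $F'=F$. Otherwise $|F\setminus F'|<\sqrt{|F|}<|F|/r$. By (b), some path in $K\cap C(u)$ is identically 0 on $F'$, and some other is identically 1 on $F'$. Their frequencies of 1 on $F$ are below $\eta$ and above $1-\eta$, respectively. ∎
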